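\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ee}{\mathbf{e}}

\title{Recovering Bandits over the Full Horizon:\\ Optimal Polynomial-Time Accuracy for Smooth Recovery Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recovering bandits, the mean reward of an arm is an unknown, possibly non-monotone function of the time since its last play. Because the best full sequence of plays is hard to compute, existing Gaussian process algorithms compete only with a short lookahead. We determine how close an efficient algorithm can get to the full horizon optimum when the recovery curves vary on a lengthscale $\ell$. For Lipschitz curves, we give a polynomial-time planner that loses $\ell^{-1}$ per round, up to logarithmic factors. The loss falls to $\ell^{-4/3}$ if the curves have bounded curvature and a play temporarily depletes the arm. Improving either exponent is NP-hard, even for analytic curves. The planner rounds a linear program by a multiscale Gaussian random walk. Combined with upper confidence bounds, it gives a polynomial-time algorithm with full horizon Bayesian regret $O^*(\sqrt{KT\gamma_T}+K^2\gamma_T+T/\ell)$.
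\end{abstract}

\section{Introduction}
A classical bandit algorithm looks for one good arm and then keeps playing it. This is the wrong goal when playing an arm changes its value. A revision exercise is of little use the day after it was solved, most useful some weeks later, and less useful once the topic has been forgotten. With thousands of exercises and one slot per round, the preferred repetition times collide. The algorithm has to learn these times and also resolve the collisions.

Pike-Burke and Gr\"unew\"alder \cite{pbg} formalized such problems as \emph{recovering bandits}. Each of $K$ arms has a recovery curve, drawn from a Gaussian process (GP), that maps the time since its last play to a mean reward. They regarded the full horizon optimum as computationally out of reach and measured regret against the best next $d$ plays, which their algorithms find by searching a tree with $K^d$ leaves. They suggested taking $d$ to be twice the lengthscale of the kernel. In that approach, smoother curves are easier to estimate but more expensive to plan with.

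We show that smoothness also makes planning easier, and we find the exact rate. Let the curves vary on a lengthscale $\ell$. The table gives the loss per round relative to the optimal long-run reward. Here $O^*$ hides logarithmic factors, and $\delta>0$ is any constant.

\begin{center}
\begin{tabular}{lcc}
\toprule
Recovery curves & Achieved in polynomial time & NP-hard\\
\midrule
Lipschitz (includes smooth GP priors) & $O^*(\ell^{-1})$ & $\ell^{-1-\delta}$\\
Bounded curvature, depleted by a play & $O^*(\ell^{-4/3})$ & $\ell^{-4/3-\delta}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds need no monotonicity, and they depend only logarithmically on the number of arms and on the longest recovery time. They hold against the fluid relaxation of the problem, so we also obtain the worst-case gap of that relaxation up to logarithms. The lower bounds hold for analytic curves, so further derivatives do not help. In particular, the rate $\ell^{-2}$ suggested by a Taylor expansion around each preferred time cannot be attained. The same two exponents govern the regret of efficient learning algorithms.

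Section~\ref{sec:lit} reviews earlier work, and Sections~\ref{sec:def} and~\ref{sec:reg} set up the model and the benchmark. Section~\ref{sec:alg} gives the planning and learning algorithms, and Section~\ref{sec:hard} gives the lower bounds. Complete proofs follow in the appendix.

\section{Related Work}\label{sec:lit}
Efficient algorithms with full horizon guarantees have been developed mainly for increasing curves. Kleinberg and Immorlica \cite{ki} give an approximation scheme for concave increasing curves, whose running time is doubly exponential in the inverse accuracy. Without concavity, approximation ratios of $1/4$ \cite{szz} and $1-1/e$ \cite{pcs,fgpz} are known; see also \cite{basu} for step functions. We use the fluid relaxation of \cite{ki,szz,pcs}, which is of the type introduced by Whittle \cite{whittle}. We also use the observation of \cite{szz,pcs} that its vertices assign a single period to all used arms but one.

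For non-monotone rewards, \cite{pbg} relate the lookahead to the optimum when $d$ exceeds the period of an optimal policy, for which their bound is exponential in $K$. Laforgue et al.\ \cite{lsd} obtain additive guarantees by optimizing over blocks of plays, which is itself NP-hard. Hardness of exact planning is shown in various models in \cite{basu,ccb,lsd,km}, through periodic scheduling problems such as that of \cite{mok}. Our reductions start from the recent theorem of Kobayashi, Lin and Swernofsky \cite{kls} on exact covering systems. Simply rescaling an exactly hard instance to curvature $\ell^{-2}$ leaves a gap below $\ell^{-2}$, so the larger gaps proved here require new constructions. We know of no earlier result giving the achievable accuracy as a function of the lengthscale.

Spacing the occurrences of each symbol in a sequence evenly is studied as response time variability \cite{rtv}. The chairman assignment theorem \cite{tijdeman} controls the number of occurrences in each prefix, but it allows a gap to be wrong by a whole period. Our last rounding step, which sorts real target times, is the interleaving idea of \cite{ki}. With independent phases it can disturb gaps by about $\sqrt K$, and our contribution is to move the targets beforehand. The walk that does so borrows from discrepancy theory \cite{bf,bansal,lm} and from stochastic localization \cite{eldan}. The learning part uses standard tools: GP confidence bounds \cite{srinivas} and infrequent updates \cite{aps,bbkb}.

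\section{Problem Definition}\label{sec:def}
There are $K$ arms, and exactly one is played in each round. The \emph{gap} of a play is the time since the previous play of the same arm, so an immediate repeat has gap $1$. Playing arm $j$ with gap $g$ yields $f_j(g)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma$ is a known constant. There is a known cap $Z$ with $f_j(g)=f_j(Z)$ for $g\ge Z$, and the initial gaps are known and arbitrary. In the notation of \cite{pbg}, $g=z+1$ and $Z=z_{\max}+1$.

For an integer $\ell\ge1$ we consider two classes of instances. In both, $|f_j|\le 1$ for all $j$.

\paragraph{Lipschitz instances.} Every curve satisfies $|f_j(g+1)-f_j(g)|\le 1/\ell$ for $g\geq 1$. For this class we put $\alpha=1$.

\paragraph{Depleting instances.} One known \emph{null arm} has reward identically $0$, and every curve satisfies
\[
f_j(g+1)-2f_j(g)+f_j(g-1)\ge-\ell^{-2}\quad(g\ge2),\qquad f_j(g)\le0\quad(g\le\ell).
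\]
For this class we put $\alpha=4/3$. The null arm represents showing nothing, or showing a default item. The curvature condition is one-sided and also applies at the cap. If a curve has second differences at most $l^{-2}$ in absolute value, and $f_j(1)\le-c$ for a constant $c>0$, then both conditions hold with $\ell$ of order $l$.

\medskip
For learning, we use an independent GP model for each arm, with kernel $k$ satisfying $k(g,g)\le1$. We write $\mu_{j,t}(g)$ and $\sigma^2_{j,t}(g)$ for the posterior mean and variance before round $t$. The maximal information gain is $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}[k(g_s,g_t)]_{s,t\le T})$, where the maximum is over $g_1,\dots,g_T$. The notation $O^*$ hides fixed powers of $\log(2KZ\ell)$ and, in regret bounds, of $\log T$.

\section{Defining the Regret}\label{sec:reg}
\paragraph{Full Horizon Regret.} Let $V_T$ be the largest total mean reward of any sequence of $T$ plays, chosen with knowledge of the curves. If an algorithm plays arm $j_t$ with gap $g_t$ in round $t$, its regret is
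\[
\Reg_T=V_T-\sum_{t=1}^T f_{j_t}(g_t).
\]
Unlike the lookahead benchmark, $V_T$ does not depend on the states the algorithm visits.

\paragraph{Long-Run Gain.} A \emph{word} is a finite sequence of arms. Its \emph{gain} is its mean reward per round when it is repeated forever. Let $\rho^*$ be the supremum of all gains.

\paragraph{Fluid Relaxation.} With $y_{j,g}$ standing for the frequency of playing arm $j$ at gap $g\le Z$, let
\begin{equation}\label{eq:lp}
\LP=\max\Big\{\sum_{j,g}f_j(g)y_{j,g}\ :\ y\ge0,\ \ \sum_{j,g}y_{j,g}=1,\ \ \sum_g g\,y_{j,g}\le1\text{ for all }j\Big\}.
\end{equation}
These three benchmarks are related as follows.

\begin{lemma}\label{lem:bench}
If all $|f_j|\le1$, then $|V_T-T\rho^*|\le2K$ and $\rho^*\le\LP$. Moreover, a word of gain $\rho$ has a rotation, computable in linear time, whose repetition collects at least $H\rho-2K$ in its first $H$ rounds, for every $H$ and every initial state.
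\end{lemma}

\section{Fluid Rounding for Recovering Bandits}\label{sec:alg}
\subsection{Planning}

\begin{theorem}\label{thm:plan}
Given a Lipschitz or depleting instance, a randomized algorithm with expected running time polynomial in $K,Z,\ell$ returns a word of gain at least
\[
\LP-O^*(\ell^{-\alpha})\ \ge\ \rho^*-O^*(\ell^{-\alpha}).
\]
\end{theorem}

The algorithm solves \eqref{eq:lp} and lays out the plays of each arm on the real line at the spacing the solution requests. It then perturbs these times and plays the arms in the resulting order. The main step is the choice of the perturbation.

Let $N$ be a sufficiently large integer and $\Lambda=\log N$. Suppose there are $K\le N^{1/5}$ arms. All but at most one are \emph{regular}, with periods $1\le D_j\le N^{1/5}$ and \emph{nominal times} $x^0_{j,i}=(i-\frac12)D_j$ for $1\le i\le\lfloor N/D_j\rfloor$. Assume $p=1-\sum_j1/D_j\ge0$. If $p>0$, there is also a \emph{frozen} arm. It has at most $pN$ nominal times, which are increasing and lie in $[0,N]$. Their counting function stays within $B$ of $pt$ on $[0,N]$, where $1\le B\le N^{1/5}$.

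A \emph{link} is a pair of plays of one arm with consecutive indices. We write $\Delta$ for the difference along a link.

\begin{lemma}[Low-jitter rounding]\label{lem:round}
For any $R\ge1$, a randomized algorithm with running time polynomial in $N$ finds positions $x=x^0+x^c+x^f$, with $x^c=x^f=0$ on the frozen arm, that have the following property. Let $t$ be the vector of ranks of the plays when sorted by $x$, and let $e=t-x$. With probability at least $1/2$,
\begin{enumerate}
\item[(a)] $|x-x^0|\le2\Lambda^2D_j$ for every play of every regular arm $j$;
\item[(b)] $\sum|\Delta x^c|=O^*(N)$, and $\Delta x^c\ne0$ on only $O^*(N/R)$ links;
\item[(c)] $\sum(\Delta x^f)^2=O^*(N\sqrt R)$;
\item[(d)] $\sum e^2=O^*(N(\sqrt R+B^2))$.
\end{enumerate}
Here $O^*$ hides powers of $\Lambda$ only.
\end{lemma}

With $R=1$, the lemma says that any periods of total density one can be followed with polylogarithmic average error per gap. This gives the Lipschitz bound. Under bounded curvature, a link with $\Delta x^c\ne0$ costs $O^*(1)$, and the other links cost their squared error divided by $\ell^2$. The loss is then $O^*(1/R+\sqrt R/\ell^2)$, and we choose $R=\ell^{4/3}$.

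To prove the lemma, we blur each play into a Gaussian, so that the total density is almost constant. We then shrink the variances to zero while moving the centers in directions that keep the density flat. At resolution $r$, flatness amounts to only $O^*(N/r)$ linear constraints. Most plays can therefore move together in long blocks, which leaves their gaps almost unchanged. Only the few blocks that remain unfinished are subdivided.

\subsection{Learning}
Fix one of the two classes, a scale $S\ge1$ and a confidence width $\beta$. Let $\mathcal C$ be the set of curves $u$ such that $u/S$ satisfies the inequalities defining the class. This set is a polytope and is closed under pointwise maxima. So if any member lies below a given function, there is a largest such member, and it maximizes $\sum_{g\le Z}u(g)$ in a linear program.

\paragraph{Algorithm (Fluid-UCB).} Repeat the following episode, where $s$ denotes its first round.
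\begin{enumerate}
\item Let $U_j$ be the largest member of $\mathcal C$ below $\mu_{j,s}+\beta\sigma_{j,s}$. Take $U_j=0$ if there is none, or if $j$ is the null arm.
\item Apply Theorem~\ref{thm:plan} to the curves $U_j/S$, and rotate the word as in Lemma~\ref{lem:bench}.
\item Play the word repeatedly until, for some arm $j$, the sum of $\sigma_{j,s}^2(g_t)$ over its plays in this episode exceeds $\sigma^2$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
Fluid-UCB runs in expected polynomial time. Consider the event that $f_j\in\mathcal C$ and $|f_j-\mu_{j,t}|\le\beta\sigma_{j,t}$ for all $j$ and all $t\le T$. On this event,
\[
\Reg_T\le O\big(\beta\sqrt{KT\gamma_T}+SK(1+K\gamma_T)\big)+O^*(ST\ell^{-\alpha}).
\]
\end{theorem}

The first corollary concerns the model of \cite{pbg}. To shorten the bounds we replace $\gamma_T$ by $\max\{\gamma_T,1\}$.

\begin{corollary}\label{cor:bayes}
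Let the $f_j$ be independent mean zero GPs with kernel $k$ and $\E(f_j(g+1)-f_j(g))^2\le\ell^{-2}$. With the Lipschitz class and $S=\beta=\sqrt{2\log(3KZT^2)}$,
\[
\E[\Reg_T]\le O^*\big(\sqrt{KT\gamma_T}+K^2\gamma_T+T/\ell\big).
\]
\end{corollary}

A squared exponential kernel of lengthscale $l$ qualifies with $\ell=\lfloor l\rfloor$. A Mat\'ern kernel with $\nu>1$ qualifies with $\ell=\lfloor l\sqrt{1-1/\nu}\rfloor$. For $K^3\gamma_T\le T\le K\gamma_T\ell^2$, the bound is $O^*(\sqrt{KT\gamma_T})$. This is the rate that \cite{pbg} prove against a one-step oracle, now against the full horizon oracle. There is also a frequentist version.

\begin{corollary}\label{cor:freq}
Fix an instance of either class whose curves have norm at most $b$ in the reproducing kernel Hilbert space of $k$. With $S=1$ and $\beta=b+\sqrt{2\gamma_T+2\log(KT)}$,
\[
\E[\Reg_T]\le O^*\big((b+\sqrt{\gamma_T})\sqrt{KT\gamma_T}+K^2\gamma_T+T\ell^{-\alpha}\big).
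\]
With the identity kernel, this is $O^*(Z\sqrt{KT}+K^2Z+T\ell^{-\alpha})$ on every instance of the class.
\end{corollary}

\section{Limits on Computational Efficiency}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For each of the two classes and every fixed $\delta>0$, it is NP-hard to approximate $\rho^*$ within additive error $\ell^{-\alpha-\delta}$. This holds even when $K,Z\le\ell^3$, all second differences are at most $\ell^{-2}$ in absolute value, and each curve on $[1,Z]$ is analytic with $m$th derivative $O_m(\ell^{-m})$ for every $m$.

Unconditionally, for infinitely many $\ell$ there are Lipschitz instances with $\LP-\rho^*=\Omega(1/\ell)$ and depleting instances with $\LP-\rho^*\ge\ell^{-4/3}/(\log\ell)^{O(1)}$.
\end{theorem}

The two exponents have different causes. In the Lipschitz class, an arm may prefer to be repeated immediately. Interrupting it then has a first-order cost of $1/\ell$, however smooth its curve is.

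Depletion removes this effect, and what remains is interference between arms. Informally, $M$ arms with unrelated periods near $P$ disturb the gaps of all other arms by $\sqrt M$. Tolerating the disturbance costs $M/\ell^2$ per round. Cancelling it by steering the $M$ arms gradually costs about $P/(M\ell^2)$, and cancelling it by abrupt changes of phase costs about $1/P$. All three equal $\ell^{-4/3}$ at $M=\ell^{2/3}$ and $P=\ell^{4/3}$. Appendix~\ref{app:hard} uses these parameters and proves a lower bound for all schedules.

It follows that the linear term in Corollary~\ref{cor:freq} has the best possible exponent.

\begin{corollary}\label{cor:hard}
Fix either class and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with expected running time polynomial in $K,Z,\ell,T$ satisfies
$\E[\Reg_T]\le \mathrm{poly}(K,Z,\ell)\,T^{1-\delta}+T\ell^{-\alpha-\delta}$
on all instances of the class.
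\end{corollary}

\subsection{Practical Considerations}
We have not optimized the degree of the polynomial or the powers of the logarithms, and the planner is not meant to be run as stated. Its guarantee is informative once $\ell$ exceeds a fixed power of $\log(KZ)$. The horizon enters Fluid-UCB only through $S$ and $\beta$, so restarting at powers of two removes the need to know it. The lower bounds are worst-case statements over the two classes. They do not show that a typical draw from a stationary GP is hard.

\section{Conclusion}
For smooth recovery curves, an efficient algorithm can compete with the full horizon optimum up to a loss per round of order $\ell^{-1}$, or $\ell^{-4/3}$ under depletion. Both exponents are optimal under standard complexity assumptions, and both equal the exponent of the worst-case gap of the fluid relaxation. It remains open whether the logarithmic factors can be removed, and whether a smaller loss is possible on average over a stationary prior.

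\clearpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Preliminaries}
\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Consider the rewards of a word of gain $\rho$ in its two-sided periodic repetition. Start just after a point where the partial sums of (reward $-\,\rho$) are smallest. Then every prefix of length $H$ has reward at least $H\rho$. From any other initial state only the first play of each arm has a different gap, which changes the total by at most $2K$. This proves the claim about rotations and gives $V_T\ge T\rho^*-2K$. Treating an optimal sequence of $T$ plays as a word gives $V_T\le T\rho^*+2K$ in the same way.

Over one period, the gaps of an arm that appears in a word sum to the length of the word. The frequencies of the capped gaps are therefore feasible in \eqref{eq:lp}, so $\rho^*\le\LP$.
\end{proof}

\section{Theoretical Guarantees on the Rounding Procedure}\label{app:round}
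This appendix proves Lemma~\ref{lem:round}. Until the final step we ignore the frozen arm. There are at most $N$ regular plays.

\subsection{Gaussian Moves}
Each play $i$ has a center $x_i$ and a variance $v_i$. Initially $x=x^0$, and $v_i=s_j^2$ on arm $j$, where $s_j$ is the power of two in $[\Lambda D_j,2\Lambda D_j)$. A \emph{move} uses a vector $u$ that is determined by the past and satisfies $u_i^2\le v_i$. It draws one fresh $\zeta\sim\mathcal N(0,1)$ and sets
\[
x_i\leftarrow x_i+\zeta u_i,\qquad v_i\leftarrow v_i-u_i^2\qquad\text{for all }i.
\]
Let $\Phi$ be the standard normal distribution function and $\varphi_v$ the $\mathcal N(0,v)$ density. Define
\[
F(t)=\sum_i\Phi\big((t-x_i)/\sqrt{v_i}\big),
\]
where a term with $v_i=0$ means $\mathbf 1\{x_i\le t\}$. Since variances of independent Gaussians add, $F(t)$ is a martingale under moves. Write $dF$ for its change in one move, and take all norms on $[0,N]$. The number of moves will be bounded, so
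\begin{equation}\label{eq:orth}
\E\|F_{\rm final}-F_{\rm initial}\|_2^2=\E\sum_{\rm moves}\|dF\|_2^2.
\end{equation}

Let $\mathcal E$ be the event that every play of every arm $j$ satisfies $|x_i-x_i^0|\le\Lambda s_j$ at all times. The sum of $u_i^2$ over all moves is at most $s_j^2$. The maximal inequality for the exponential martingale therefore gives $\Pr(\mathcal E^c)\le2Ne^{-\Lambda^2/2}$, which is smaller than every fixed power of $1/N$. The event $\mathcal E$ implies (a).

On $\mathcal E$, a play whose nominal time is more than $2\Lambda s_j$ from $t$ contributes $\mathbf 1\{x_i^0\le t\}+O(e^{-\Lambda^2/2})$ to $F(t)$. So the part $F_j$ of $F$ that comes from arm $j$ always satisfies
\begin{equation}\label{eq:onearm}
|F_j(t)-t/D_j|=O(\Lambda^2)\qquad(0\le t\le N).
\end{equation}

\paragraph{Closing moves.} A move is \emph{closing} if $u\ge0$ and $u$ is supported on a single arm. Couple the old and new Gaussians of each play through a common standard normal. Since $\sqrt v-\sqrt{v-u^2}\le u$, this gives $\|dF\|_1\le(1+|\zeta|)\sum_iu_i$. On $\mathcal E$, \eqref{eq:onearm} gives $\|dF\|_\infty=O(\Lambda^2)$. Hence on $\mathcal E$,
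\begin{equation}\label{eq:close}
\|dF\|_2^2\le O(\Lambda^2)(1+|\zeta|)\sum_iu_i.
\end{equation}
We always have $\|dF\|_2^2\le N^3$, so $\mathcal E^c$ contributes $o(1)$ to \eqref{eq:orth} over polynomially many moves.

\subsection{Spending Variance without Changing the Density}
For a power of two $r$ with $2\le r\le\max_js_j$, put
\[
s=\lceil2\log_2N\rceil,\qquad m=s\lceil 2N/r+2\rceil=O^*(N/r).
\]
Then $m\ge K$ and $mr\ge N$.

\begin{lemma}\label{lem:spend}
Let $b_1,b_2,\dots$ be nonzero vectors, called \emph{blocks}, with disjoint supports and entries in $[0,r]$. Suppose $v_i-b_{k,i}^2\ge r^2/4$ on the support of $b_k$. There is a procedure that makes at most $2N^5$ moves, each of the form $u=\sum_kc_kb_k$, with the following properties.
\begin{enumerate}
\item[(i)] For each $k$, the sum of $c_k^2$ over the moves equals $1-q_k$ for some $q_k\in[0,1]$, and at most $m$ of the $q_k$ are nonzero.
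\item[(ii)] These moves contribute $O(1)$ to \eqref{eq:orth}.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with all $q_k=1$. While more than $m$ of the $q_k$ are positive, choose $y$ supported on those indices, with $\|y\|_\infty=1$, such that
\[
G(t)=\sum_ky_k\sum_ib_{k,i}\,\varphi_{v_i}(t-x_i)
\]
and its first $s-1$ derivatives vanish at every multiple of $r/2$ in $[0,N+r/2]$. These are at most $m$ homogeneous linear equations, so such a $y$ exists. Take the largest $\eta\le N^{-2}$ with $\eta^2y_k^2\le q_k$ for all $k$. Make the move with $c=\eta y$, and subtract $c_k^2$ from each $q_k$. Each move either sets some $q_k$ to zero or reduces $\sum_kq_k$ by at least $N^{-4}$. This proves (i) and the bound on the number of moves.

Fourier inversion gives $|\varphi_v^{(s)}|\le s!\,v^{-(s+1)/2}$. Every $t\in[0,N]$ is within $r/4$ of a grid point, so Taylor's theorem gives
\[
|G(t)|\le Nr\,(2/r)^{s+1}(r/4)^s\le2/N.
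\]
The function $\Phi((t-x)/\sqrt v)$ has second derivative $O(1/v)$ in $x$ and first derivative $O(1/v)$ in $v$. Also $|u_i|\le\eta r$. Therefore
\[
|dF(t)|\le|\zeta|\,\eta\,|G(t)|+O\big(N\eta^2(1+\zeta^2)\big)=O\big(N^{-3}(1+\zeta^2)\big).
\]
Each move thus contributes $O(N^{-5})$ to \eqref{eq:orth}, which proves (ii).
\end{proof}

\subsection{The Phases}
The algorithm has one phase for each $r=\max_js_j,\ \frac12\max_js_j,\ \dots,\ 2$. Phase $r$ acts on the arms with $s_j\ge r$ and lowers all their variances from $r^2$ to $r^2/4$. During the phase we write $v_i=r^2/4+w_i^2$ on these arms, with $w_i\geq 0$, and we put $w_i=0$ on the others. At the start of the phase, $w$ is constant on each arm and $w\le r$.

A phase first applies Lemma~\ref{lem:spend} $O(\Lambda)$ times, as described below. It then makes one closing move per arm, with $u$ equal to the restriction of $w$ to that arm. After the last phase all variances equal $1$. One last closing move per arm, with $u=1$ on that arm, reduces them to $0$.

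Let $x^c$ be the total displacement from the phases with $r>R$, and let $x^f$ be the remaining displacement. The last closing moves change no link, and they contribute $O^*(N)$ to \eqref{eq:orth} by \eqref{eq:close}.

\paragraph{Coarse phases ($r>R$).} Let $L$ run down through the powers of two from $2^{\lceil\log_2N\rceil}$ to $1$. At stage $L$, split the index set of each arm into dyadic intervals of length $L$. Apply Lemma~\ref{lem:spend} to the nonzero restrictions of $w$ to these intervals. This multiplies $w$ by $\sqrt{q_k}$ on the $k$th interval.

By induction, $w$ is constant on each interval, and each stage has at most $2m$ blocks. A stage therefore changes $\Delta x$ on at most $4m$ links, and these are known when the stage begins. The displacement of a play during the stage has conditional second moment at most $r^2$. So the expected absolute change on each of these links is at most $2r$.

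After the last stage, $w$ is supported on at most $m$ plays. The same bounds therefore hold for the closing moves, and by \eqref{eq:close} these moves contribute $O^*(mr)=O^*(N)$ to \eqref{eq:orth}. Summing over all stages and all $r>R$, only $O^*(N/R)$ links have $\Delta x^c\ne0$, and $\E\sum|\Delta x^c|=O^*(N)$.

\paragraph{Fine phases ($r\le R$).} Let $L$ run down through the powers of two from $r$ to the least one that is at least $\sqrt r$. We maintain the invariant that, before stage $L$,
\begin{equation}\label{eq:inv}
|\mathrm{supp}\,w|\le8mL,\qquad|\Delta w|\le\pi r/L\ \text{ on every link}.
\end{equation}
It holds at the first stage, because $mr\ge N$ and $\Delta w=0$.

For the $i$th play of an arm put $\theta_i=\pi i/(2L)$. A \emph{sine arc} is the restriction of $|\sin\theta_i|$ to the plays of one arm between two consecutive zeros. \emph{Cosine arcs} are defined in the same way. All zeros are at integers, so along any link at most one arc of each kind changes.

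Let $w$ denote the profile at the start of the stage. Apply Lemma~\ref{lem:spend} first to the nonzero products of this $w$ with sine arcs, and then to its nonzero products with cosine arcs. Both applications are allowed because $\sin^2+\cos^2=1$. Set $q=0$ for arcs whose product with $w$ is zero. The new profile is
\[
w_i'=w_i\sqrt{q(i)\sin^2\theta_i+q'(i)\cos^2\theta_i},
\]
where $q(i)$ and $q'(i)$ are the remainders of the sine and cosine arcs containing $i$.

Each of $\sqrt{q(i)}\,|\sin\theta_i|$ and $\sqrt{q'(i)}\,|\cos\theta_i|$ changes by at most $\pi/(2L)$ along a link. So the square root above changes by at most $\pi/L$, and it is at most $1$. Hence $|\Delta w'|\le2\pi r/L$. Also, $w'$ is supported on at most $2m$ arcs of at most $2L$ plays each. This is \eqref{eq:inv} for $L/2$.

Every block at stage $L$ satisfies $|\Delta b_k|\le5r/L$, and only $O(mL)$ links are affected. By Lemma~\ref{lem:spend}(i), the sum of $(\Delta u)^2$ over all links and all moves of the stage is
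\[
O(mL\cdot r^2/L^2)=O^*(Nr/L)=O^*(N\sqrt r).
\]
After the last stage, \eqref{eq:inv} holds with $L$ of order $\sqrt r$. It gives the same bound for the closing moves. Together with \eqref{eq:close}, it also shows that they contribute $O^*(r\cdot m\sqrt r)=O^*(N\sqrt r)$ to \eqref{eq:orth}. Finally, $\Delta x^f$ is a martingale with increments $\zeta\Delta u$, so $\E\sum(\Delta x^f)^2=O^*(N\sqrt R)$.

\subsection{Sorting}
We have shown that \eqref{eq:orth} is $O^*(N\sqrt R)$. We next bound the initial error. Initially $F_j(t)=\E\, C_j(t+s_j\zeta)$, where $C_j$ is the counting function of the nominal times of arm $j$. On $[0,N-D_j]$ we have $C_j(y)=\lfloor y/D_j+1/2\rfloor$, which is $y/D_j$ plus a mean zero sawtooth. Gaussian smoothing multiplies the $k$th Fourier coefficient of the sawtooth by $\exp(-2\pi^2k^2s_j^2/D_j^2)\le e^{-2\pi^2k^2\Lambda^2}$.

Put $Y=3\Lambda^2N^{1/5}$. It follows that initially $F_j(t)=t/D_j+O(1/N)$ on $[Y,N-Y]$. On the rest of $[0,N]$ we use \eqref{eq:onearm}. Thus $\|F_{\rm initial}-(1-p)t\|_2^2=O^*(K^2Y)=O^*(N)$.

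Let $C$ be the counting function of all final positions, including those of the frozen arm. Then
\begin{equation}\label{eq:count}
\E\int_0^N(C(t)-t)^2\,dt=O^*(N(\sqrt R+B^2)).
\end{equation}
The total number $n$ of plays lies in $[N-K-B,N]$. Clip the positions to $[0,n]$ and sort them as $\bar x_1\le\dots\le\bar x_n$. Their counting function equals $C$ on $[0,n)$. Integrating piecewise gives
\[
\int_0^n(C(t)-t)^2\,dt=\sum_{k=1}^n\frac{(\bar x_k-k+1)^3-(\bar x_k-k)^3}{3}=\sum_{k=1}^n\int_{k-1}^k(\bar x_k-y)^2\,dy.
\]
Hence $\sum_k(k-\bar x_k)^2$ is at most twice the left side plus $2n$. On $\mathcal E$, clipping moves $O(Y)$ plays by $O(Y)$ each, and $Y^3=O(N)$. So \eqref{eq:count} bounds $\E[\mathbf 1_{\mathcal E}\sum e^2]$ as required in (d). By Markov's inequality, (a)--(d) hold together with probability at least $1/2$.

The algorithm makes $O^*(N^5)$ moves, each needing at most one linear solve of polynomial size. We have described it in exact arithmetic. The estimates tolerate an error of $N^{-c}$ in every move and every linear equation, for a large constant $c$, so polynomial precision suffices. \qed

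\section{Theoretical Results for the Planner}\label{app:plan}
We prove Theorem~\ref{thm:plan}. Add a slack variable to each arm constraint in \eqref{eq:lp} and take a basic optimal solution. It has at most $K+1$ nonzero variables, and each arm accounts for at least one. So, with at most one exception, each arm is either unused or has a single nonzero variable $y_{j,D_j}=1/D_j$. The arms of the second kind are the regular arms.

The exceptional arm, if there is one, is the frozen arm, and we denote it by $*$. It uses at most two gaps and has total frequency $p=1-\sum_j1/D_j$.

Take $N=(2KZ\ell)^5$, or a large absolute constant if that is greater. We apply Lemma~\ref{lem:round}, repeating it until (a)--(d) hold, and list the plays in order of rank. Below we have $B\le 2\ell$, so $K+B=O(N\ell^{-2})$. The word has length $N-O(K+B)$. It therefore suffices to show that its total reward is at least $N\cdot\LP-O^*(N\ell^{-\alpha})$.

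\subsection{Lipschitz Instances}
Give the frozen arm the real period $D_*=1/p$, with nominal times as for a regular arm. Take $B=R=1$. Extend the curves to real gaps by linear interpolation. Then
\[
\Big|pf_*(D_*)-\sum_gy_{*,g}f_*(g)\Big|\le\frac1\ell\sum_gy_{*,g}(g+D_*)\le\frac2\ell .
\]
So the sum of $f_j(D_j)$ over all plays is at least $N\cdot\LP-2N/\ell-K$.

For a link of arm $j$, let $J=\Delta t-D_j=\Delta x^c+\Delta x^f+\Delta e$. By (b)--(d) and the Cauchy--Schwarz inequality, $\sum|J|=O^*(N)$.

Sorting may have reordered the plays of an arm, so we must compare its links with its true gaps $g$. Each true gap is spanned by some link, and $y\mapsto(y-D_j)^+$ is superadditive on $y\geq0$. Therefore
\[
\sum(g-D_j)^+\le\sum(|\Delta t|-D_j)^+\le\sum|J|.
\]
The true gaps sum to $\max t-\min t\ge\sum\Delta t$, so $\sum(g-D_j)\ge-\sum|J|$. Together these give $\sum|g-D_j|\le3\sum|J|$. By the Lipschitz condition, replacing each $f_j(D_j)$ by the true reward loses $O^*(N/\ell)$, plus at most $2K$ for the first play of each arm. \qed

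\subsection{Depleting Instances}
If $\LP\le0$, output the null arm. Otherwise take optimal dual variables $\lambda\in\mathbb R$ and $\nu_j\ge0$. They satisfy $f_j(g)\le\lambda+\nu_jg$ for all $g\ge1$, with equality at the gaps used by the solution.

We claim that $\lambda\ge0$. If not, the null arm $0$ has $\nu_0>0$. Its constraint is then tight, and the only gap it can use is $1$. This forces $y_{0,1}=1$ and $\LP=0$, a contradiction.

Call a used arm \emph{idle} if $\lambda=\nu_j=0$. Idle arms contribute nothing to $\LP$. We include them in the rounding and afterwards replace their plays by the null arm. This does not affect the rewards of the other arms, so from now on we count only arms that are not idle.

A gap $D$ used by such an arm has $f_j(D)=\lambda+\nu_jD>0$. Hence $D>\ell$ and $\nu_j\le1/D$. The function $h(g)=\lambda+\nu_jg-f_j(g)$ is nonnegative, vanishes at $D\ge2$, and has second differences at most $\ell^{-2}$. Thus $h(D\pm1)\le\ell^{-2}$, and by induction $h(D\pm i)\le i(i+1)/(2\ell^2)$. Therefore
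\begin{equation}\label{eq:quad}
f_j(g)\ge f_j(D)+\nu_j(g-D)-(g-D)^2/\ell^2\qquad(g\ge1).
\end{equation}

\paragraph{The frozen arm.} Take $R=\ell^{4/3}$ and $B=\lceil\ell^{1/3}\rceil+1$. We build a pattern of $B$ gaps with total length $B/p$. Include $\lfloor(B-1)y_{*,g}/p\rfloor$ copies of each used gap $g$. This gives $B-2$ or $B-1$ gaps, of total length at most $(B-1)/p$. One or two \emph{padding} gaps share the remaining length equally. Repeat the pattern $\lfloor Np/B\rfloor$ times, with a play at the end of each gap. The counting function stays within $B$ of $pt$.

If this arm is not idle, then $p\le1/\ell$, so it has $O(N/(\ell B))=O(N\ell^{-4/3})$ padding links. Every other link of every arm has a nominal length $D$ used by the solution. The sum of $f_j(D)$ over these links is $N\cdot\LP-O(N\ell^{-4/3})$.

\paragraph{Accounting.} Call a link \emph{wild} if it is padding, or $\Delta x^c\ne0$, or $|\Delta x^f|\ge\ell$. By (b) and (c) there are $O^*(N\ell^{-4/3})$ wild links. Call a link \emph{tame} if no link of its arm within $5\Lambda^2$ indices is wild. All but $O^*(N\ell^{-4/3})$ links are tame.

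A link that is not wild has $\Delta x>0$. By (a), two plays of one arm whose indices differ by more than $4\Lambda^2$ keep their nominal order. So the ends of a tame link are consecutive occurrences of that arm in the word. Their gap is $D+J$, where
\[
J=\Delta(t-x^0)=\Delta x^f+\Delta e.
\]
We apply \eqref{eq:quad} to the tame links and charge at most $2$ for every other play. By (c) and (d), the quadratic terms sum to $O^*(N(\sqrt R+B^2)/\ell^2)=O^*(N\ell^{-4/3})$.

The linear terms telescope over each maximal run of tame links. Each endpoint of a run contributes at most
\[
\nu_j|t-x^0|\le2\Lambda^2+|e|/\ell\le2\Lambda^2+1+e^2/\ell^2 .
\]
There are $O^*(N\ell^{-4/3})$ runs, and their endpoints are distinct. By (d), the linear terms also total $O^*(N\ell^{-4/3})$. \qed

\section{Theoretical Results for Fluid-UCB}
\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Fix an arm and an episode starting in round $s$, and let $\Sigma$ be the posterior covariance matrix of the arm at that time. After further plays at capped gaps $g_1,g_2,\dots$, the covariance is $\Sigma^{1/2}(I+M)^{-1}\Sigma^{1/2}$, where
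\[
M=\sigma^{-2}\sum_i\Sigma^{1/2}\mathbf 1_{g_i}\mathbf 1_{g_i}^{\top}\Sigma^{1/2},\qquad \operatorname{tr}M=\sigma^{-2}\sum_i\sigma^2_{j,s}(g_i),
\]
and $\mathbf 1_g$ is a coordinate vector. Before every play in the episode, $\operatorname{tr}M\le1$, and so $\sigma^2_{j,s}\le2\sigma^2_{j,t}$. When the episode ends, some arm has gained information $\frac12\log\det(I+M)\ge\frac12\log(1+\operatorname{tr}M)\ge\frac12\log2$. Information gains add across episodes, so there are at most $1+2K\gamma_T/\log2$ episodes.

On the stated event, $f_j$ is a candidate in step 1. Hence $f_j\le U_j\le f_j+2\beta\sigma_{j,s}$, and the fluid value of $U$ is at least $\rho^*$. By Theorem~\ref{thm:plan} and Lemma~\ref{lem:bench}, an episode of any length $H$ satisfies
\[
\sum_t U_{j_t}(g_t)\ge H\rho^*-O^*(SH\ell^{-\alpha})-2SK.
\]
We sum over episodes and use $V_T\le T\rho^*+2SK$ to get
\[
\Reg_T\le O^*(ST\ell^{-\alpha})+O(SK(1+K\gamma_T))+2\sqrt2\,\beta\sum_{t\le T}\sigma_{j_t,t}(g_t).
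\]
For $v\in[0,1]$ we have $v\le\log(1+\sigma^{-2}v)/\log(1+\sigma^{-2})$. As in \cite{srinivas}, this gives $\sum_t\sigma^2_{j_t,t}(g_t)\le2K\gamma_T/\log(1+\sigma^{-2})$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
The event of Theorem~\ref{thm:learn} consists of at most $3KZT$ two-sided Gaussian bounds, each failing with probability at most $e^{-\beta^2/2}$. So it fails with probability at most $1/T$. We always have $\Reg_T\le2T\max_{j,g}|f_j(g)|$, and $\E(\max_{j,g}|f_j(g)|-\beta)^+\le KZe^{-\beta^2/2}\le1/T$. The failure event therefore contributes $O(\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:freq}]
We use Theorem 2 of \cite{aps} with the finite-dimensional features of $k$ and regularization $\sigma^2$. For a curve of norm at most $b$, it states that with probability at least $1-\delta$,
\[
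|f_j-\mu_{j,t}|\le\big(b+\sqrt{2\gamma_T+2\log(1/\delta)}\big)\sigma_{j,t}\qquad\text{for all }t\le T.
\]
Take $\delta=1/(KT)$ and apply Theorem~\ref{thm:learn}. For the identity kernel, $b=\sqrt Z$ suffices and $\gamma_T=O^*(Z)$.
\end{proof}

\section{Optimality of the Exponents}\label{app:hard}
\subsection{Common Setup}
We use Theorem 1.1 and Lemma 2.2 of \cite{kls}, which together state the following. Given positive integers $a_1,\dots,a_n$ in unary with $\sum_i1/a_i=1$, it is NP-complete to decide whether there are integers $\theta_i$ such that the classes $\theta_i+a_i\ZZ$ are pairwise disjoint. We call the list \emph{feasible} in that case. Because the densities sum to one, the classes are disjoint if and only if they cover $\ZZ$. Put $a=\max\{2,a_1,\dots,a_n\}$, so that $n\le a$.

Both reductions use \emph{peaked arms}. An arm with peak $A\ge10\ell$ has the curve
\[
f(g)=(1+g/A)\,e^{-(g-A)^2/(2\ell^2)}-\tfrac12\qquad(g\le Z),\qquad\text{where } Z=\lceil2A_{\max}\rceil+\ell^2 .
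\]
Its \emph{penalty} is $h(g)=\frac12+g/A-f(g)$, for all $g\geq1$. With $J=g-A$ we have $h=(1+g/A)(1-e^{-J^2/(2\ell^2)})$ for $g\le Z$. Also $f(g)\le0$ for $g\le\ell$ and for $g\ge2A$. Therefore
\begin{equation}\label{eq:pen}
h(g)\ge\tfrac13\min\{J^2/\ell^2,1\}\ \text{ for all }g,\qquad h(g)\ge g/A\ \text{ for }g\ge2A.
\end{equation}
There is one further arm, with reward $\frac12-h(g)$ for a penalty $h\ge0$ specified in each reduction.

All curves will have $m$th derivative $O_m(\ell^{-m})$ and slope $O(\ell^{-2})$ at the cap. Dividing all rewards by an absolute constant then puts the instance in the required class, with the smoothness stated in Theorem~\ref{thm:hard}. We suppress this constant, and also the rounding of the rewards to rationals with error $\ell^{-10}$.

Repeat a word in both directions. In this appendix a \emph{link} is a pair of consecutive plays of one arm, and it carries the penalty of its gap. Put $\bar\rho=\frac12+\sum_j1/A_j$, summing over the peaked arms. The gaps of an arm that is played tile the time axis. So the \emph{deficit} $\varepsilon=\bar\rho-\text{gain}$ satisfies
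\[
\varepsilon=(\text{penalty per round})+\sum_{j\text{ never played}}1/A_j .
\]
A link \emph{touches} an interval $I$ of rounds if one of its ends lies in $I$. Let $E(I)$ be the total penalty of the links touching $I$, plus $|I|/A_j$ for each peaked arm $j$ with no play in $I$.

\begin{lemma}\label{lem:window}
For every integer length at least $2A_{\max}$, some interval $I$ of that length has $E(I)\le3\varepsilon|I|$.
\end{lemma}
\begin{proof}
Average over the translates of $I$. The links contribute at most $2\varepsilon|I|$. If arm $j$ is played but is absent from $I$, then $I$ lies inside one of its links, of length $g>2A_j$. Such a link contains at most $g\le A_jh(g)$ translates of $I$. So the absent arms, including those never played, contribute at most $\varepsilon|I|$.
\end{proof}

\subsection{Lipschitz Instances}
Let $\tau=1/(100a)$, $s=500a^2$, $\ell\ge200a$ and $P=\ell+1$. Choose distinct primes $p_1,\dots,p_n>s$ of size $a^{O(1)}$. For each $i$, create $\ell$ arms of \emph{type $i$}, with peak $A_i=Pa_ip_i$. The further arm is \emph{sticky}. For $g\le Z$ its penalty is
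\[
h(g)=\chi\Big(\frac{g-1}{\ell}\Big),\qquad\chi(x)=\frac{x(x-1)^2}{(1+x)^3}.
\]

\begin{lemma}\label{lem:hardlip}
If the list is feasible, some word has deficit $0$. Otherwise every word has deficit at least $a^{-O(1)}/\ell$.
\end{lemma}
\begin{proof}
Suppose the list is feasible. Divide time into cells of $P$ rounds. In each cell whose index is $\theta_i$ modulo $a_ip_i$, play the arms of type $i$ in a fixed order and then the sticky arm. Play the sticky arm in all other rounds. Every peaked arm is played at its peak, and every sticky gap is $1$ or $\ell+1$. So the deficit is $0$.

Conversely, put $W=10A_{\max}^2/P=a^{O(1)}\ell$. Suppose $\varepsilon\le\eta/(3W)$, where $\eta=a^{-c}$ for a large constant $c$. We show that the list is feasible. By Lemma~\ref{lem:window}, some interval $I$ of length $W$ has $E(I)\le\eta$.

Every peaked arm appears in $I$. By \eqref{eq:pen}, each of its links touching $I$ has $|J|\le\ell\sqrt{3\eta}$, and there are $a^{O(1)}$ such links. So the plays in $I$ of an arm of type $i$, together with the neighboring play on each side, lie within $\tau\ell$ of consecutive terms of a progression with difference $A_i$. We call these terms its nominal times.

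The sticky arm also appears in $I$, since the $n\ell$ peaked arms all have gaps larger than $n\ell$ there. A \emph{run} is the set of rounds strictly inside a sticky link touching $I$. We have $\chi(x)\ge x/14$ for $x\le\frac12$, and $\chi(x)=\Omega(\tau^2)$ if $x\ge\frac12$ and $|x-1|\ge\tau$. So the runs of length at most $\ell/2$ contain fewer than $\ell$ rounds in total. All other runs have length within $\tau\ell$ of $\ell$, and we call them \emph{long}.

\emph{Each type forms a cluster.} Fix $i$. Some arm of type $i$ has all its plays in $I$ inside long runs. Take $s$ of its consecutive nominal times $x+kA_i$, $0\le k<s$, near the middle of $I$, and consider the corresponding runs. An arm appearing in the $k$th run has a nominal time within $2P$ of $x+kA_i$. For $i'\ne i$, the numbers $kA_i$ are distinct multiples of $P$ modulo $A_{i'}$, because $p_{i'}>s>a$. So each arm of another type appears in at most $5$ of these runs.

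One of the runs therefore has at most $5n\ell/s\le\tau\ell$ plays of other types. It contains at least $(1-2\tau)\ell$ distinct arms of type $i$. Following these arms along their progressions, we obtain $y_i$ such that every interval
\[
[y_i,\ y_i+(1+5\tau)\ell]+kA_i,\qquad k\in\ZZ,
\]
in the middle half of $I$ contains at least $(1-2\tau)\ell$ plays of type $i$.

\emph{The clusters give disjoint classes.} Two such intervals of different types contain at least $2(1-2\tau)\ell$ rounds between them. So their left ends are at least $(1-9\tau)\ell-1\ge(1-10\tau)P$ apart. We have $\gcd(A_i,A_{i'})=P\gcd(a_i,a_{i'})$ and $\operatorname{lcm}(A_i,A_{i'})\le W/10$. It follows that
\[
\operatorname{dist}\big((y_i-y_{i'})/P,\ \gcd(a_i,a_{i'})\ZZ\big)\ge1-10\tau .
\]
Since $10\tau n<1$, there is a real $\vartheta$ such that every $y_i/P+\vartheta$ has fractional part below $1-10\tau$. The integers $\theta_i=\lfloor y_i/P+\vartheta\rfloor$ then satisfy $\theta_i\not\equiv\theta_{i'}$ modulo $\gcd(a_i,a_{i'})$ for all $i\ne i'$. So the list is feasible.
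\end{proof}

\subsection{Depleting Instances}
Write $\ee(x)=e^{2\pi\mathrm ix}$, and let $\|x\|$ be the distance from $x$ to $\ZZ$. We first show that an infeasible list always has a noticeable Fourier coefficient at a non-integer frequency. Let $\Xi$ be the set of non-integers in $(0,2a)$ of the form $k/a_i$. Then $|\Xi|\le2a^3$.

\begin{lemma}\label{lem:fourier}
If the list is infeasible, then for all real $\theta_1,\dots,\theta_n$ there is $\xi\in\Xi$ such that
\[
c(\xi)=\sum_{i:\ \xi a_i\in\ZZ}\frac{\ee(\xi\theta_i)}{a_i}\qquad\text{satisfies}\qquad|c(\xi)|\ge\frac1{8a^2}.
\]
\end{lemma}
\begin{proof}
Let $\phi(x)=(\sin(2\pi ax)/(2\pi ax))^2$. Its Fourier transform is supported on $[-2a,2a]$ and is bounded by $1/(2a)$. By Poisson summation,
\[
u(x):=\sum_i\sum_{k\in\ZZ}\phi(x-\theta_i-ka_i)=\sum_\xi\hat\phi(\xi)\,\overline{c(\xi)}\,\ee(\xi x).
\]
Suppose the conclusion fails. Then the non-integer frequencies contribute at most $2|\Xi|/(2a\cdot8a^2)\le1/4$ at every $x$. So $u(\theta_1+t)\ge u(\theta_1)-\frac12\ge\frac12$ for every integer $t$.

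The points $\theta_i+ka_i$ at distance at least $1/2$ from a given $x$ contribute at most $2n\sum_{k\ge0}(2\pi a(k+\frac12))^{-2}=n/(4a^2)<\frac12$ to $u(x)$. Hence each $\theta_1+t$ is at distance less than $1/2$ from one of these points. Rounding each $\theta_i-\theta_1$ to a nearest integer gives classes that cover $\ZZ$, a contradiction.
\end{proof}

Let $Q\ge2a^2$ be a perfect square larger than an absolute constant, and put
\[
\ell=Q^{3/2},\qquad D=Q^3 .
\]
Let $\mathcal Q$ be the set of primes in $(Q,2Q]$. Its size is $\Theta(Q/\log Q)$, and in particular it is less than $Q/8$. For each $q\in\mathcal Q$ and $i\le n$, create a \emph{sparse} arm $(q,i)$ with peak
\[
A_{q,i}=Da_i/q\in[Q^2/2,\ aQ^2].
\]
Create $D-\sum_{q\in\mathcal Q}q$ \emph{background} arms with peak $D$. The further arm is the null arm, so its penalty is $1/2$. Note that $\sum_j1/A_j=1$ and $A_{\max}=D$.

\begin{lemma}\label{lem:harddep}
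If the list is feasible, some word has deficit at most $2\ell^{-2}$. Otherwise every word has deficit at least $(a\log Q)^{-O(1)}\ell^{-4/3}$.
\end{lemma}

\begin{proof}
Suppose the list is feasible. Choose distinct integers $o_q\in[0,Q/8)$. Give round $\lfloor kD/q\rfloor+o_q$ to the arm $(q,i)$ for which $k\equiv\theta_i\pmod{a_i}$. For $q\ne q'$, the numbers $kD/q$ and $k'D/q'$ are either equal or at least $Q/4$ apart, so no round is assigned twice. The assigned rounds form $\sum_qq$ residue classes modulo $D$. Give each remaining class to one background arm. Every link has $|J|<1$, so the deficit is at most $2\ell^{-2}$.

Now suppose the list is infeasible and some word has $\varepsilon\le\eta Q^{-2}=\eta\ell^{-4/3}$. Let $\kappa\ge1$ be an integer and put $W=\kappa D$. We write $X\lesssim Y$ if $X\le(a\log Q)^cY$ for an absolute constant $c$. These hidden factors never depend on $\kappa$ or $\eta$. We will take $\kappa$ to be a large fixed power of $a\log Q$, rounded up, and then take $1/\eta$ to be a much larger fixed power.

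\emph{Step 1: a window in which most sparse arms are almost periodic.} By Lemma~\ref{lem:window}, after shifting time we may assume that $I=[-D,W]$ has
\[
E:=E(I)\lesssim\eta\kappa Q .
\]
An absent sparse arm would contribute at least $\kappa Q/a$ to $E$, so all sparse arms appear in $I$. Call a link of a peaked arm \emph{good} if $|J|\le\ell$, and \emph{bad} otherwise. By \eqref{eq:pen}, at most $3E$ bad links touch $I$, and the good links touching $I$ have $\sum J^2\le3\ell^2E$.

For a sparse arm $j$, let $d_j=\sum\min\{|J|/Q^2,1\}$, summed over its links touching $I$. The number of good sparse links touching $I$ is $\lesssim\kappa Q^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
\sum_jd_j\lesssim Q^{-2}\sqrt{\kappa Q^2\cdot\ell^2E}+E\lesssim\kappa Q\sqrt\eta .
\end{equation}
Call $q$ \emph{steady} if $d_{(q,i)}\le\eta^{1/4}$ for all $i$. By \eqref{eq:drift} and the choice of $\eta$, at least half of the primes in $\mathcal Q$ are steady.

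For steady $q$, fix a play $t_{q,i}\in I$ of each arm $(q,i)$. The plays of this arm in $I$, together with the neighboring play on each side, lie within $\eta^{1/4}Q^2$ of consecutive terms of $t_{q,i}+A_{q,i}\ZZ$. Apply Lemma~\ref{lem:fourier} with $\theta_i=qt_{q,i}/D$, and write $c_q$ for the resulting coefficients. By the pigeonhole principle, there are one $\xi\in\Xi$ and a set $\mathcal P$ of steady primes with
\[
|\mathcal P|\gtrsim Q,\qquad|c_q(\xi)|\ge1/(8a^2)\quad(q\in\mathcal P).
\]

\emph{Step 2: a test function.} Put $\xi_q=\xi q/D$, so that $\xi_q\lesssim Q^{-2}$. Let $\omega$ be the symmetric tent function of height $1$ supported on $[0,W]$. For complex numbers $z_q$ of modulus one, to be chosen below, define
\[
\psi(t)=\omega(t)\sum_{q\in\mathcal P}z_q\,\ee(\xi_qt).
\]
Then
\[
\psi(t+D)-\psi(t)=\sum_{q\in\mathcal P}z_q\,\omega_q(t)\,\ee(\xi_qt),\qquad\omega_q(t)=\ee(\xi q)\,\omega(t+D)-\omega(t).
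\]
Each $\omega_q$ is supported in $I$, is bounded by $2$, has total variation at most $4$, and has integral $(\ee(\xi q)-1)W/2$. Exactly one arm is played in each round, so
\begin{equation}\label{eq:zero}
\sum_{\text{arms }j}\ \sum_{\text{plays }t\text{ of }j}\big(\psi(t+D)-\psi(t)\big)=\sum_{t\in\ZZ}\big(\psi(t+D)-\psi(t)\big)=0 .
\end{equation}
We will show that one group of terms on the left is larger than all the others together.

\emph{Step 3: null and background arms.} There are at most $2E$ null plays in $I$, and $|\psi|\le Q$. So the null arm contributes $\lesssim\eta\kappa Q^2$.

The contribution of a background arm is the sum of $\psi(t+D)-\psi(t')$ over its links $(t,t')$. Only links touching $I$ matter. The bad ones contribute $\lesssim QE\lesssim\eta\kappa Q^2$ in total. A good link contributes at most the integral of $|\psi'|$ over the interval between $t+D$ and $t'$, which has integer length $|J|$.

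Let $\Gamma$ be the sum of the indicator functions of these intervals, over all background arms. The endpoints $t'$ are distinct integers. So an interval of length $|J|\ge1$ meets at most $4|J|$ intervals that are no longer than itself. This gives
\[
\|\Gamma\|_2^2\le8\sum J^2\lesssim\ell^2E\lesssim\eta\kappa Q^4 .
\]
The trigonometric sum in $\psi$ has period $D/\xi\le aD$, and $|\omega'|\le 2/W$. Parseval's identity over each period gives $\|\psi'\|_2^2\lesssim W\cdot Q\cdot Q^{-4}=\kappa$. The good links therefore contribute at most $\|\psi'\|_2\|\Gamma\|_2\lesssim\kappa Q^2\sqrt\eta$.

\emph{Step 4: sparse arms out of resonance.} A sparse arm $j$ contributes $\sum_{q\in\mathcal P}z_qS_{j,q}$, where $S_{j,q}$ is the sum of $\omega_q(t)\ee(\xi_qt)$ over its plays. Summing over its links,
\[
(\ee(\xi_qA_j)-1)S_{j,q}=\sum_{(t,t')}\Big[\omega_q(t)\big(\ee(\xi_q(t+A_j))-\ee(\xi_qt')\big)+\big(\omega_q(t)-\omega_q(t')\big)\ee(\xi_qt')\Big].
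\]
Hence $|S_{j,q}|\lesssim(1+d_j)/\|\xi_qA_j\|$ whenever $\xi_qA_j\notin\ZZ$.

Write $\xi=k/a_{i_0}$ with $k<2a^2$, and let $j=(q',i)$. Then $\xi_qA_j=kqa_i/(a_{i_0}q')$. The prime $q'$ exceeds $k$, $a_i$ and every difference of two elements of $\mathcal Q$. This has two consequences. First, $\xi_qA_j$ is an integer exactly when $q=q'$ and $\xi a_i\in\ZZ$. We call such pairs $(j,q)$ \emph{resonant}. Second, as $q$ varies, the numbers $\xi_qA_j$ are multiples of $1/(a_{i_0}q')$ that are distinct modulo $1$.

For each $j$, the sum of $1/\|\xi_qA_j\|$ over the non-resonant $q$ is therefore $O(aQ\log Q)$. There are at most $aQ$ sparse arms. By \eqref{eq:drift}, all non-resonant pairs together contribute
\[
\lesssim Q\sum_j(1+d_j)\lesssim Q^2+\kappa Q^2\sqrt\eta .
\]

\emph{Step 5: sparse arms in resonance.} Let $q\in\mathcal P$ and $j=(q,i)$ with $\xi a_i\in\ZZ$. The function $\omega_q(t)\ee(\xi_qt)$ has Lipschitz constant $\lesssim Q^{-2}$. Replacing the plays of $j$ by the progression $t_{q,i}+A_j\ZZ$ therefore changes $S_{j,q}$ by $\lesssim\kappa Q\eta^{1/4}$. On this progression $\ee(\xi_qt)$ is constant, and the sum of $\omega_q$ is $A_j^{-1}\int\omega_q+O(1)$. Summing over the resonant $i$ gives
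\[
\Big|\sum_{i:\ \xi a_i\in\ZZ}S_{(q,i),q}-\frac{\kappa q}{2}\big(\ee(\xi q)-1\big)c_q(\xi)\Big|\lesssim1+\kappa Q\eta^{1/4}.
\]
Since $q>a$ is prime, $\|\xi q\|\ge1/a$. So the main term has modulus $\gtrsim\kappa Q$. Choose $z_q$ so that its product with the main term is real and positive. These products sum to $\gtrsim\kappa Q^2$.

Substituting Steps 3--5 into \eqref{eq:zero} gives $\kappa Q^2\lesssim Q^2+\kappa Q^2\eta^{1/4}$, that is, $1\lesssim\kappa^{-1}+\eta^{1/4}$. This is false for our choice of $\kappa$ and $\eta$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $\delta<1/2$. Take $\ell=a^c$ in Lemma~\ref{lem:hardlip}, or $Q=a^{2c}$ in Lemma~\ref{lem:harddep}, where $c$ is a large integer depending on $\delta$. The instances have polynomial size, and $K,Z\le\ell^3$. A feasible list gives $\rho^*\ge\bar\rho-2\ell^{-2}$, while an infeasible list gives $\rho^*\le\bar\rho-\ell^{-\alpha-\delta/2}$. An estimate with error $O(\ell^{-\alpha-\delta})$ distinguishes the two cases.

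For the fluid gap, use the fixed infeasible list $(2,3,6)$. Give each peaked arm total frequency $1/A_j$, split between the gaps $\lfloor A_j\rfloor$ and $\lceil A_j\rceil$ so that the mean gap is $A_j$. In the first construction, give the remaining frequency to the sticky arm at gap $1$. This is feasible in \eqref{eq:lp} and shows that $\LP\ge\bar\rho-2\ell^{-2}$. The two lemmas, with $a=6$, now give the stated gaps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Simulate the algorithm on a given instance, and let $X=T^{-1}\sum_tf_{j_t}(g_t)$. By Lemma~\ref{lem:bench}, the variable $\rho^*+2K/T-X$ is nonnegative. For $T$ a large enough polynomial in $K,Z,\ell$, its mean is at most $2\ell^{-\alpha-\delta}$, and $2K/T\le\ell^{-\alpha-\delta}$. By Markov's inequality, $|X-\rho^*|\le8\ell^{-\alpha-\delta}$ with probability at least $3/4$. Truncate the simulation at a large constant multiple of the bound on its expected running time. On the instances above, it then decides an NP-complete problem in bounded-error polynomial time.
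\end{proof}

\end{document}
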